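# A Phase Transition in the Generation of Referring Expressions for Random Scenes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many objects of a typical scene can be referred to in a given logical language, and at what length. Our scenes have $n$ objects, each independently assigned one of $k\ge2$ mutually exclusive kinds, and one random binary relation of fixed average out-degree $d$. For $\mathcal{EL}$ we find an explicit threshold $d^*$. With high probability, if $1<d<d^*$ a positive fraction of the objects have referring expressions of size $O(\log n)$, and if $d>d^*$ no object has one of any size. For $\mathcal{ALC}$ the first conclusion holds for every $d>1$. As $d$ increases to $d^*$, the best constant in front of $\log n$ grows for $\mathcal{EL}$ as $\exp\big((\kappa+o(1))/\sqrt{\ln(d^*/d)}\big)$, with $\kappa$ explicit, while for $\mathcal{ALC}$ it stays bounded.

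## 1 Referring in a typical scene

A referring expression (RE) for an object is a description that fits that object and nothing else in the scene. Areces et al. (2008) treat the generation of referring expressions (GRE) as the search for a formula of description logic. Areces et al. (2010) make the language $\mathcal L$ a parameter of the problem. They point out that this choice affects both how many instances have a solution and how long the solutions are.

These effects have been studied through examples and worst cases. In particular, Figueira and Gorín (2010) show that shortest modal descriptions admit no polynomial bound. This leaves open how much a speaker loses *in a typical scene* by giving up negation. We answer that question for sparse random scenes.

Suppose each animal is a dog or a cat with equal probability, and sniffs on average $d$ animals chosen at random. Allow only positive descriptions such as *"the dog that sniffs a cat that sniffs a dog"*. In a large scene with $d=4.90$, more than 95% of the animals can be described. With $d=4.92$, not a single one can. If negation is allowed, more than 95% can be described in both cases.

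The closest earlier work we know is that of Guha and Gupta (2015), who give information-theoretic estimates, logarithmic in $n$, for the size of identifying descriptions in random graphs. Their descriptions are subgraphs, possibly with named nodes, and they do not consider the obstruction caused by simulations. Kim et al. (2005) study first-order definitions of a whole random graph. Lopuhaä-Zwakenberg (2026) proves limit laws for fixed temporal formulas on random Kripke structures, whereas an RE has to grow with the scene. Clemente and Mayr (2019) investigate simulations on random automata experimentally.

Some of our ingredients are familiar from other settings. The structure that appears at $d^*$ is a relative of the $k$-core (Pittel et al., 1996) and of regular subtrees in branching processes (Pakes and Dekking, 1991). For two equally likely kinds, its fixed-point equation is the one found by Buldyrev et al. (2010) for interdependent networks. Our main task is to show that below $d^*$ only local obstructions to reference remain, and to find the size of the descriptions.

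In §2 we define the model and state the results. In §3 we show that reference fails above the threshold, and in §4 we construct short REs below it. In §5 we determine how their size grows near the threshold.

## 2 Measuring expressive power on random scenes

Fix $k\ge2$ and positive numbers $q_1,\dots,q_k$ with sum 1. The vocabulary has unary symbols $p_1,\dots,p_k$ and one binary symbol $r$. A *scene* is a relational model in which every element satisfies exactly one $p_c$. We call $c$ its *kind*.

The random scene $\mathcal M(n,d)$ has domain $\{1,\dots,n\}$. Each element has kind $c$ with probability $q_c$, and each ordered pair, loops included, is in $r$ with probability $d/n$. All choices are independent. The density $d$ is fixed, and *whp* means with probability tending to 1 as $n\to\infty$.

Write $\Diamond\varphi$ for $\exists r.\varphi$. The formulas of $\mathcal{ALC}$ are given by
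$$\top\mid p_c\mid\neg\varphi\mid\varphi\wedge\varphi'\mid\Diamond\varphi,$$
with $\Box,\vee,\to$ as the usual abbreviations. $\mathcal{EL}$ has no negation, and $\mathcal{EL}^+$ allows it only in front of the $p_c$. The size $|\varphi|$ is the number of nodes of the syntax tree, without sharing of subformulas. An *$\mathcal L$-RE* for $u$ is an $\mathcal L$-formula that is true at $u$ only.

On scenes, an $\mathcal{EL}$- or $\mathcal{EL}^+$-*simulation* is a relation $\sim$ between elements of equal kind such that, if $u\sim v$, every successor of $u$ is related to some successor of $v$. It is an $\mathcal{ALC}$-simulation if its converse also has this property. In a finite model, every $\mathcal L$-formula true at $u$ is true at $v$ if and only if some $\mathcal L$-simulation relates $u$ to $v$ (see Areces et al., 2010, Theorem 1). In particular, $\mathcal{EL}$ and $\mathcal{EL}^+$ can refer to the same elements of a finite scene.

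### 2.1 Locating the threshold

Define
$$d^*=\min_{y>0}\ \frac{y}{\prod_c(1-e^{-q_cy})},\qquad g(x)=\prod_c\big(1-e^{-dq_cx}\big).$$
The minimum exists because $k\ge2$, and it exceeds 1. Let $y^*$ attain it, and put $y_c=q_cy^*$ and $\alpha_c=y_c/(e^{y_c}-1)$. Differentiation gives $\sum_c\alpha_c=1$, which determines $y^*$ uniquely. For $d>1$, let $\theta$ be the positive solution of $\theta=1-e^{-d\theta}$.

**Theorem 1.** *Let $\mathcal L$ be $\mathcal{EL}$, $\mathcal{EL}^+$ or $\mathcal{ALC}$. The following hold whp in $\mathcal M(n,d)$.*

1. *If $d\le1$, only $o(n)$ elements have an $\mathcal L$-RE.*
2. *Suppose that $1<d<d^*$, or that $d>1$ and $\mathcal L=\mathcal{ALC}$. Then $(\rho_{\mathcal L}(d)+o(1))n$ elements have an $\mathcal L$-RE, for a constant satisfying*
$$0<\theta-d\theta(1-\theta)\le\rho_{\mathcal L}(d)\le\theta.$$
*For all but $o(n)$ of them, the shortest $\mathcal L$-RE has size $\Theta(\ln n)$. For $\mathcal{ALC}$ the implied constants are uniform on compact sets of densities $d>1$.*
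3. *If $d>d^*$, no element has an $\mathcal{EL}$-RE or an $\mathcal{EL}^+$-RE.*

So the fraction of elements that $\mathcal{EL}$ can describe does not tend to zero as the threshold approaches. The approach shows instead in the length of the descriptions. Put
$$H=\sum_c\alpha_c\ln\frac1{\alpha_c},\qquad B=\frac12\sum_c\alpha_c(\alpha_c+y_c-1),\qquad\kappa=\frac{\pi H}{\sqrt B}.$$

**Theorem 2.** *For every $\nu>0$ and every fixed $d<d^*$ sufficiently close to $d^*$, the following hold whp in $\mathcal M(n,d)$, where $\varepsilon=\ln(d^*/d)$.*

1. *No element has an $\mathcal{EL}^+$-RE of size less than $e^{(1-\nu)\kappa/\sqrt\varepsilon}\ln n$.*
2. *All but $o(n)$ of the elements that have an $\mathcal{EL}$-RE have one of size at most $e^{(1+\nu)\kappa/\sqrt\varepsilon}\ln n$.*

*Example 3.* For two equally likely kinds, $y_1=y_2\approx1.2564$ is the positive root of $e^y=1+2y$. This gives $d^*\approx4.9108$ and $\kappa\approx3.54$. Near $d^*$, the lower bound on $\rho_{\mathcal L}$ is about $0.955$.

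### 2.2 Comparing scenes with trees

Let $T$ be the random tree in which every node has $\mathrm{Poisson}(d)$ successors and an independent kind with distribution $(q_c)$. Write $\mu(\varphi)$ for the probability that its root satisfies $\varphi$. Let $U$ be the two-way version, in which every node has $\mathrm{Poisson}(d)$ new successors and $\mathrm{Poisson}(d)$ new predecessors. The descendants of the root of $U$ form a copy of $T$.

A node is *alive* if an infinite directed path starts at it. It is a *fork* if it has at least two alive successors. Suppose $d>1$. The root is alive with probability $\theta$. It has $\mathrm{Poisson}(d\theta)$ alive successors, so it is a fork with probability $\theta-d\theta(1-\theta)>0$. Almost surely every alive node has infinitely many forks among its descendants.

We need two classical facts about the generation sizes $Z_j$ of a $\mathrm{Poisson}(\lambda)$ branching process with $\lambda>1$. First, $Z_j/\lambda^j$ almost surely has a positive limit on survival (Kesten and Stigum, 1966). Second, $\sup_j\mathbb E(Z_j/\lambda^j)^K<\infty$ for every $K$ (Bingham and Doney, 1974).

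For $d>1$ put $\eta=1/(100\ln 2d)$ and $h=\lfloor\eta\ln n\rfloor$. Let $\mathrm{Nb}(u)$ be the submodel induced by the elements within undirected distance $5h$ of $u$. Let $\mathrm{Out}(u)$ consist of the elements and edges on directed walks of length at most $h$ from $u$. It determines the truth at $u$ of all formulas of modal depth at most $h$. *Cycles* are those of the underlying undirected multigraph, so loops and pairs of opposite edges count. The next estimates are standard.

**Lemma 4.** *Let $d>1$.*

*(a) For fixed $u\ne u'$, the pair $\mathrm{Nb}(u),\mathrm{Nb}(u')$ can be coupled to agree whp with two independent copies of $U$ cut at distance $5h$.*

*(b) Whp every $\mathrm{Nb}(u)$ has at most one cycle, and every $\mathrm{Out}(u)$ has at most $n^{1/3}$ elements.*

*(c) Let $t,t'$ be rooted trees with kinds, each with at most $n^{1/3}$ nodes, and let $u\ne u'$. For large $n$, the probability that $\mathrm{Out}(u),\mathrm{Out}(u')$ are disjoint copies of $t,t'$ is at most twice the corresponding probability for two independent copies of $T$ cut at depth $h$.*

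*Proof.* (a) Explore breadth first. The expected number of elements seen is $O((2d)^{5h})=O(n^{1/20})$, so whp at most $n^{1/10}$ are seen. Within that budget, the probability of an extra edge between seen elements is $O(n^{-4/5})$. So is the total error made by replacing binomial variables with Poisson ones.

(b) Two cycles in $\mathrm{Nb}(u)$ give a connected subgraph with at most $20h+1$ vertices and more edges than vertices. A minimal such graph is a path with two additional edges. The expected number of these is at most $\sum_{s\le20h+1}s^4(2d)^{s+1}/n=o(1)$.

By Chernoff's bound, whp in every $\mathrm{Out}(u)$ a level of size $m$ is followed by one of size at most $2d\max(m,\ln^2n)$. This gives the size bound.

(c) Suppose the two trees together have $s$ nodes, $i$ of them at depth less than $h$. Apart from a common factor for kinds and automorphisms, the two probabilities are
$$(n-2)\cdots(n-s+1)\,(d/n)^{s-2}(1-d/n)^{in-s+2}\quad\text{and}\quad d^{s-2}e^{-di}.$$
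Their ratio is at most $(1-d/n)^{-s}\le2$. ∎

With a fixed radius in place of $5h$, part (a) holds for every $d>0$.

## 3 Failure via saturated sets

Call a set $W$ *saturated* if every element of $W$ has a successor of each kind in $W$. Relating every element of the scene to all elements of $W$ of its own kind then gives an $\mathcal{EL}^+$-simulation. If $W$ contains two elements of each kind, no element has an $\mathcal{EL}^+$-RE. Thus Theorem 1(3) follows from the next lemma.

**Lemma 5.** *If $d>d^*$, whp there is a saturated set with $\Omega(n)$ elements of each kind.*

*Proof.* Put $x=y^*/d$, so that $g(x)=y^*/d^*>x$. Condition on the kinds, with $n_c=(q_c+o(1))n$ elements of kind $c$.

Generate $r$ as follows. Create $n_c$ *slots* of kind $c$, and let every element point to every slot independently with probability $d/n$. Match elements to slots of their own kind by an independent uniform bijection. Put $(u,v)$ in $r$ if $u$ points to the slot of $v$.

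Reveal the pointers, and call all slots *free*. As long as some remaining element points to no free slot of some kind, discard that element and reveal its slot, which ceases to be free. At the end the remaining elements own exactly the free slots, so they form a saturated set.

Given the pointers and the past, each revealed slot is uniform among the free slots of its kind. We may therefore order the slots of each kind at random in advance, independently of the pointers, and hand them out in that order.

Call the last $\lceil xn_c\rceil$ slots of each kind $c$ *reserved*. Let $X$ be the set of elements that point to a reserved slot of every kind. Elements belong to $X$ independently, with probability $g(x)+o(1)$. So whp $X$ has more than $\lceil xn_c\rceil$ elements of each kind $c$.

No element of $X$ can be discarded while all reserved slots are free. The elements outside $X$ are too few to use up the unreserved slots of any kind. Hence no reserved slot is ever handed out, and all of $X$ remains. ∎

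## 4 GRE via landmarks

Below the threshold we describe an element by routes from it to elements with some rare property. This resembles identifying a vertex by its distances to named vertices (Bollobás et al., 2013), except that we have no names. The gain comes from an asymmetry. The target can find the rare property among about $d^D$ descendants at distance $D$. Once the kinds along that route are spelled out, a distractor has exponentially fewer routes to try.

In this section $d>1$. Choose $\Lambda$ and $\gamma$, continuously in $d$, with
$$\max(1,\ d\max_cq_c)<\Lambda<\gamma<d.$$
Recall that $d(1-\theta)<1$, and put
$$b=\frac\eta3\min\Big(\ln\gamma,\ \ln\frac1{d(1-\theta)}\Big),\qquad a=\frac b{k+1},\qquad K=\Big\lceil\frac4{a(1-\ln\Lambda/\ln\gamma)}\Big\rceil.$$

### 4.1 Finding a rare formula

A *landmark* is a formula $\psi$, depending on $n$, that is a Boolean combination of formulas $\Diamond\varphi$, has modal depth at most $h/2$, and satisfies $n^{-b}\le\mu(\psi)\le n^{-a}$.

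Let $\Gamma\varphi=\bigwedge_c\Diamond(p_c\wedge\varphi)$. If $\varphi$ is a conjunction of formulas $\Diamond\varphi'$, possibly empty, then Poisson thinning gives $\mu(\Gamma\varphi)=g(\mu(\varphi))$. Call such an $\mathcal{EL}$-formula a *seed* if $0<\mu(\varphi)\le1/(ed^2)$. The definition of $d^*$ gives $g(x)\le(d/d^*)x$. So for $d<d^*$ some $\Gamma^j\top$ is a seed.

**Lemma 6.** *For large $n$ there is an $\mathcal{ALC}$-landmark of size $O(\ln n)$. If $\varphi$ is a seed, then for large $n$ there is an $\mathcal{EL}$-landmark of size $O(|\varphi|\ln n)$. The implied constants are uniform on compact sets of densities $d>1$.*

*Proof.* Let $\delta_j=\mu(\Diamond^j\top\wedge\neg\Diamond^{j+1}\top)$. The probabilities $e_j$ that $T$ has height less than $j$ satisfy $e_{j+1}=e^{-d(1-e_j)}$ and $0\le e_j\le1-\theta$. Since $\delta_j=e_{j+1}-e_j$, the mean value theorem gives
$$de^{-d}\le\delta_{j+1}/\delta_j\le d(1-\theta).$$
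By the choice of $b$, the least $j$ with $\delta_j\le n^{-a}$ yields an $\mathcal{ALC}$-landmark.

For $\mathcal{EL}$, we have $g(x)\le(dx)^k$, and so $d^2g(x)\le(d^2x)^k$. Hence $\mu(\Gamma^j\varphi)\le\exp(-k^j)$. Take the least $j$ with $\mu(\Gamma^j\varphi)\le n^{-a}$. Then $k^{j-1}\le a\ln n$, which gives the size bound and depth $O(\ln\ln n)$. Finally, $\mu(\Gamma^j\varphi)\ge g(n^{-a})=\Omega(n^{-ka})$, which exceeds $n^{-b}$. ∎

### 4.2 Describing a tree

Fix a landmark $\psi$. Put $\delta=\mu(\psi)$ and $D=\lceil\log_\gamma(1/\delta)\rceil$, so that $a\log_\gamma n\le D\le h/2$. The *word* of a directed path is the sequence of kinds after its first node. For a word $w=c_1\cdots c_D$, write
$$\langle w\rangle\psi=\Diamond(p_{c_1}\wedge\Diamond(p_{c_2}\wedge\cdots\Diamond(p_{c_D}\wedge\psi)\cdots)).$$

Call $v$ *good* if $\mathrm{Out}(v)$ is a tree and $v$ satisfies $\langle w\rangle\psi$ for at least $K$ different words $w$ of length $D$. In that case let $w_1,\dots,w_K$ be the lexicographically first such words, and put $\varphi_v=\bigwedge_i\langle w_i\rangle\psi$. This formula has depth at most $h$, and depends only on the isomorphism type of $\mathrm{Out}(v)$.

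**Lemma 7.** *The probability that the root of $T$ is alive but not good tends to 0. For large $n$, every possible formula $\varphi_v$ has $\mu(\varphi_v)\le n^{-3}$.*

*Proof.* If the root is alive, almost surely $K$ distinct infinite paths start at it. Kinds are independent of the shape of the tree, so almost surely their words are distinct. For large fixed $i$ there are therefore $K$ alive nodes at depth $i$ with distinct words, except with arbitrarily small probability.

It suffices that each alive node at depth $i$ have a descendant at depth $D$ satisfying $\psi$. Since $\delta\gamma^D\ge1$, for any $M$ this fails with probability at most
$$d^i\Big(\mathbb P(T\text{ is infinite and }Z_{D-i}<M\gamma^D)+e^{-M}\Big).$$
The first term tends to 0 because $\gamma<d$. Letting $M\to\infty$ proves the first claim.

Let $X_w$ count the nodes at depth $D$ of $T$ with word $w$. It is stochastically dominated by generation $D$ of a $\mathrm{Poisson}(\Lambda)$ process. Different words lead to different nodes. Given the first $D$ levels, these nodes satisfy $\psi$ independently with probability $\delta$. By Hölder's inequality,
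$$\mu\Big(\bigwedge_i\langle w_i\rangle\psi\Big)\le\delta^K\,\mathbb E\prod_iX_{w_i}=O\big((\delta\Lambda^D)^K\big).$$
As $\delta\Lambda^D\le\gamma(\Lambda/\gamma)^D$, the choice of $K$ makes this $O(n^{-4})$. ∎

Lemmas 4(b,c) and 7, with a union bound over pairs, show that whp:

> (S) If $v$ is good and $x$ satisfies $\varphi_v$, then $\mathrm{Out}(x)$ meets $\mathrm{Out}(v)$ or contains a cycle.

### 4.3 Describing an element

Two successors of different kinds are enough to remove both exceptions in (S).

**Lemma 8.** *Assume (S) and the conclusion of Lemma 4(b). Suppose there is no cycle within distance $4h$ of $z$, and $z$ has good successors $v_1,v_2$ of different kinds $c_1,c_2$. Then*
$$\Diamond(p_{c_1}\wedge\varphi_{v_1})\wedge\Diamond(p_{c_2}\wedge\varphi_{v_2})$$
*is an RE for $z$.*

*Proof.* Let $x$ satisfy the formula, with witnesses $x_1,x_2$. These are distinct because their kinds differ.

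Suppose first that $\mathrm{Out}(x_i)$ meets $\mathrm{Out}(v_i)$ for some $i$. Then $x$, $\mathrm{Out}(x_1)$ and $\mathrm{Out}(x_2)$ lie within distance $3h+3$ of $z$, where there are no cycles. By (S), $\mathrm{Out}(x_i)$ and $\mathrm{Out}(v_i)$ have a common element $m_i$ for both values of $i$. Now
$$m_1\leftarrow\cdots\leftarrow v_1\leftarrow z\to v_2\to\cdots\to m_2,$$
$$m_1\leftarrow\cdots\leftarrow x_1\leftarrow x\to x_2\to\cdots\to m_2$$
are non-backtracking walks with the same ends in a tree. They coincide, so $x=z$.

Otherwise, by (S), both $\mathrm{Out}(x_1)$ and $\mathrm{Out}(x_2)$ contain the unique cycle $C$ of $\mathrm{Nb}(x)$. If the edge $(x,x_i)$ is not on $C$, it is a bridge of $\mathrm{Nb}(x)$, and $\mathrm{Out}(x_i)$ lies beyond it. Then $C$ avoids $x$, so both edges are bridges and $C$ lies beyond each of them. This is impossible.

Hence both edges are on $C$, and $x\in\mathrm{Out}(x_1)$. This gives a directed cycle through $x$ in $\mathrm{Nb}(x)$, which must be $C$. But a directed cycle cannot contain two edges leaving $x$. ∎

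An alive element that is not a fork may still have no RE. For instance, two dogs may each sniff only the same cat. The constant $\rho_{\mathcal L}$ accounts for such local obstructions.

Suppose the root $o$ of $U$ is alive. Follow alive successors from $o$ up to the first fork $z$, at distance $\ell\ge0$. Let $E$ be the finite tree formed by $o$ and its descendants, omitting the proper descendants of $z$. Take a new unary symbol $P$, true at $z$ only. Define $\chi_z=P$ and, for every other $x\in E$ of kind $c$,
$$\chi_x=p_c\wedge\bigwedge_{(x,x')\in r}\Diamond\chi_{x'}.$$
For $\mathcal{ALC}$, add the conjunct $\Box\bigvee_{(x,x')\in r}\chi_{x'}$. We set
$$\rho_{\mathcal L}(d)=\mathbb P\big(o\text{ is alive, and }\chi_o\text{ is true in }U\text{ only at }o\big).\tag{1}$$
This event holds whenever $o$ is a fork, which gives the bounds on $\rho_{\mathcal L}$ in Theorem 1.

**Proposition 9.** *Let $d>1$ and let $\psi$ be an $\mathcal L$-landmark. Whp $(\rho_{\mathcal L}(d)+o(1))n$ elements have an $\mathcal L$-RE, and all but $o(n)$ of them have one of size $O(|\psi|+\ln n)$. The implied constant is uniform on compact sets of densities $d>1$.*

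*Proof.* Couple $\mathrm{Nb}(u)$ with $U$ by Lemma 4(a), identifying $u$ with $o$. All distances and finite trees chosen in $U$ below are independent of $n$, so whp they fit well inside $\mathrm{Nb}(u)$.

*Suppose $o$ is not alive.* Its descendants form a finite tree. By Lemma 4(a) and Chebyshev's inequality, each fixed finite tree is whp the tree of descendants of $\Omega(n)$ elements. These satisfy the same formulas, so whp $u$ has no RE.

*Suppose $o$ is alive.* We first describe the fork $z$. Almost surely every alive node has a descendant with two alive successors of different kinds. Choose such nodes $z_1,z_2$ below two different successors of $z$, at distances $\ell_1,\ell_2$ from $z$.

By Lemma 7, for every fixed $i$, whp all alive descendants of $o$ up to depth $i$ are good. So Lemma 8 whp gives REs $\xi_1,\xi_2$ for $z_1,z_2$. Put
$$\xi=\Diamond^{\ell_1}\xi_1\wedge\Diamond^{\ell_2}\xi_2.$$
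An element satisfying $\xi$ has directed paths of lengths $\ell_1,\ell_2$ to $z_1,z_2$ inside the tree $\mathrm{Nb}(u)$. Since $z$ separates $z_1$ from $z_2$, one of these paths contains $z$. Its length forces it to start there. Thus $\xi$ is an RE for $z$, of size $O(K(|\psi|+D))$.

Now interpret $P$ as $\{z\}$ in the scene. The identity, together with all pairs $(x,v)$ such that $x\in E$ and $v$ satisfies $\chi_x$, is an $\mathcal L$-simulation. So if some $v\ne u$ satisfies $\chi_o$, then $u$ has no $\mathcal L$-RE. Otherwise $\chi_o[\xi/P]$ is one. Every element satisfying $\chi_o$ has a path of length $\ell$ to $z$, so whp the same alternative holds in the scene as in $U$.

For $\mathcal{EL}$ and $\mathcal{EL}^+$, the symbol $P$ occurs once in $\chi_o$. For $\mathcal{ALC}$, take $m$ greater than the height of $E$ and use instead
$$\chi_o[\Diamond^m\top/P]\ \wedge\ \Box^\ell(\Diamond^m\top\to\xi).$$
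This is true at $u$. It implies $\chi_o[\xi/P]$, because $P$ occurs only positively and at depth exactly $\ell$. In each case the size of the RE exceeds $|\xi|$ by a finite amount independent of $n$.

We have shown that whp $u$ has an RE exactly when the event in (1) occurs, and that it then has a short one. The coupling for two elements and Chebyshev's inequality give the count. Markov's inequality shows that only $o(n)$ elements have an RE but no short one. ∎

*Proof of Theorem 1.* Part 3 was proved in §3. If $d\le1$ then $T$ is almost surely finite, and the first case of the preceding proof gives part 1. Lemma 6 and Proposition 9 give part 2, except for the lower bound on size. For that, note that there are only $e^{O(s)}$ formulas of size at most $s$, and each refers to at most one element. ∎

## 5 On the size of referring expressions near the threshold

Close to $d^*$, the map $g$ almost has a positive fixed point, and formulas have to be large before they can be rare. An iteration needs order $\varepsilon^{-1/2}$ steps to pass such a bottleneck, as is familiar from intermittency (Pomeau and Manneville, 1980). Here we also have to optimize over all shapes of formulas. This is where the entropy $H$ enters.

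### 5.1 Paying for rarity

A formula is *deterministic* if it has the form $\varphi=\bigwedge_{c\in J}\Diamond(p_c\wedge\varphi_c)$, where $J\subseteq\{1,\dots,k\}$ and each $\varphi_c$ is deterministic. The empty conjunction is $\top$. Such formulas correspond to finite nonempty prefix-closed sets of words, and a larger set gives a stronger formula.

Let $s(\varphi)=1+\sum_{c\in J}s(\varphi_c)$ be the number of words. Then $|\varphi|=\Theta(s(\varphi))$, and
$$\mu(\varphi)=\prod_{c\in J}\big(1-e^{-dq_c\mu(\varphi_c)}\big).$$
Define $A(\varphi)=\ln\big(y^*/(d\mu(\varphi))\big)$. For $c\notin J$, set $A(\varphi_c)=-\infty$ and $s(\varphi_c)=0$. The recursion becomes
$$A(\varphi)=\varepsilon+\sum_{c=1}^kf_c(A(\varphi_c)),\qquad f_c(t)=\ln\frac{1-e^{-y_c}}{1-\exp(-y_ce^{-t})}.\tag{2}$$
Here $f_c(0)=0$, and $f_c'(t)=y/(e^y-1)$ with $y=y_ce^{-t}$. Thus $0<f_c'<1$ and $f_c''>0$. Moreover, $f_c'(0)=\alpha_c$ and $\sum_cf_c''(0)=2B$.

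Fix a small $\zeta>0$, and let $\sigma$ be $1+\zeta$ or $1-\zeta$. Put
$$R=\frac H{\min_c\alpha_c},\qquad F(t)=\sqrt{\frac\varepsilon B}\,\tan\frac{\sigma\sqrt{B\varepsilon}\,t}{H},\qquad t_0=\frac{(\pi/2-\zeta)H}{\sigma\sqrt{B\varepsilon}}.$$
Then $2t_0=(1+O(\zeta))\kappa/\sqrt\varepsilon$ and $HF'=\sigma(\varepsilon+BF^2)$. As $\varepsilon\to0$, we have $F=O(\varepsilon^{1/2})$, $F'=O(\varepsilon)$ and $F''=O(\varepsilon^{3/2})$ on $|t|\le t_0+R$. Taylor expansion gives, uniformly for $|t|\le t_0$ and $x_1,\dots,x_k\in[0,R]$,
$$\varepsilon+\sum_cf_c\big(F(t-x_c)\big)=F(t)+\big(\varepsilon+BF(t)^2\big)\Big(1-\frac\sigma H\sum_c\alpha_cx_c\Big)+O(\varepsilon^{3/2}).\tag{3}$$

**Lemma 10.** *Let $\nu>0$, $c_0=y^*/(ed^*)$ and $S=e^{(1-\nu)\kappa/\sqrt\varepsilon}$. For small $\varepsilon>0$, every deterministic $\varphi$ satisfies $\mu(\varphi)\ge c_0e^{-s(\varphi)/S}$.*

*Proof.* We may assume $\nu<1$. Take $\sigma=1+\zeta$, with $\zeta$ so small that $S\le e^{2t_0}$. Write $s=s(\varphi)$ and $s_c=s(\varphi_c)$.

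For $s\le S$, we show by induction that $A(\varphi)\le F(t)$, where $t=\ln s-t_0$. Put $x_c=\min(R,\ln(s/s_c))$. The induction hypothesis and the monotonicity of $F$ give $A(\varphi_c)\le F(t-x_c)$.

We also have $\sum_c\alpha_cx_c\ge H$. If some $x_c=R$, this follows from the choice of $R$. Otherwise it is Gibbs' inequality, since $\sum_cs_c/s\le1$. So the middle term on the right of (3) is at most $-\zeta\varepsilon$, and (2) completes the induction. In particular, $A(\varphi)=O(\sqrt\varepsilon)$ whenever $s\le S$.

For $s>S$, we show by induction that $A(\varphi)\le s/S$. Let $\beta=\min_c(1-f_c(1))>0$, so that $f_c(t)\le t-\beta$ for $t\ge1$. In (2), an index with $s_c>S$ contributes at most $s_c/S-\beta$. Every other index contributes at most $O(\sqrt\varepsilon)$. If there is an index of the first sort, the total is at most $s/S-\beta+O(\sqrt\varepsilon)\le s/S$. If there is none, it is at most $1<s/S$.

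Hence $A(\varphi)\le1+s/S$ in all cases, which implies the claim. ∎

**Lemma 11.** *Let $\nu>0$. For small $\varepsilon>0$ there is a seed of size at most $e^{(1+\nu)\kappa/\sqrt\varepsilon}$.*

*Proof.* We start from $A(\top)\ge A_0=\ln(y^*/d^*)$. It suffices to reach $A\ge A_1=\ln(ed^*y^*)$.

On $[A_0,A_1]$ we have $\sum_cf_c(t)\ge t+c_1t^2$ for some $c_1>0$. By (2), moving $A$ across an interval $[-2v,-v]$ or $[v,2v]$ in this range takes at most $1+1/(c_1v)$ applications of $\Gamma$.

Take $\sigma=1-\zeta$ and $v_0=F(t_0)=\sqrt{\varepsilon/B}\cot\zeta$. Summing over dyadic intervals, $O(1/v_0)=O(\zeta/\sqrt\varepsilon)$ applications of $\Gamma$ lead from $\top$ to a formula $\varphi^0$ with $A(\varphi^0)\ge-v_0$. As many lead from $A\ge v_0$ to $A\ge A_1$. The implied constant does not depend on $\zeta$, and each application multiplies $s$ by at most $k+1$.

It remains to pass from $-v_0$ to $v_0$. Put $\tau_c=\ln(1/\alpha_c)\in(0,R]$. Define $\xi_t=\varphi^0$ for $t\le-t_0$, and
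$$\xi_t=\bigwedge_c\Diamond(p_c\wedge\xi_{t-\tau_c})\qquad\text{for }-t_0<t\le t_0.$$
With $x_c=\tau_c$, the middle term on the right of (3) is at least $\zeta\varepsilon$. Induction then gives $A(\xi_t)\ge F(t)$ for $-t_0-R\le t\le t_0$.

Since $\sum_ce^{-\tau_c}=1$, the same induction shows that $\xi_t$ is built from at most $e^{t+t_0+R}$ copies of $\varphi^0$. Therefore $A(\xi_{t_0})\ge v_0$ and $s(\xi_{t_0})\le2e^{2t_0+R}s(\varphi^0)$.

The resulting seed has size at most $\exp\big(2t_0+O(\zeta/\sqrt\varepsilon)+O(1)\big)$. Choose $\zeta$ small, and then $\varepsilon$ small. ∎

### 5.2 Finding distractors

Lemma 10 concerns $T$. We cannot transfer it to the scene by Lemma 4, because the formulas to be excluded may be much deeper than $h$. We instead search for elements that satisfy them, while inspecting only a small part of the scene.

**Lemma 12.** *Fix $d'<d$, $S>0$ and $0<c_0\le1$. Suppose that, at density $d'$, every deterministic $\varphi$ has $\mu(\varphi)\ge c_0e^{-s(\varphi)/S}$. Then whp in $\mathcal M(n,d)$, for every kind $c$ and every deterministic $\varphi$ with $s(\varphi)\le(S/10)\ln n$, at least two elements satisfy $p_c\wedge\varphi$.*

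*Proof.* Condition on the kinds as in Lemma 5, and put $N_c=\lceil q_cnd'/d\rceil$. Then $n_c-N_c=\Omega(n)$. Consider the following procedure, which succeeds only if $v$ satisfies $\varphi$.

```
Algorithm 1: test(v, φ)
  mark v as visited
  for each conjunct ◇(p_c ∧ φ_c) of φ, by increasing s(φ_c):
      repeat at most N_c times:
          pick an unvisited x of kind c, not yet probed from v
          probe whether (v, x) is in r
          if it is, and test(x, φ_c) succeeds: go to the next conjunct
      return failure
  return success
```

While $o(n)$ elements have been visited, a suitable $x$ is always available. No pair is probed twice, so the probes are independent trials with probability $d/n$. We first analyse the procedure with an unlimited supply of elements, and then truncate it.

Let $m(\varphi)$ be its success probability. Once started, conjunct $c$ succeeds with probability
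$$m_c=1-\big(1-m(\varphi_c)d/n\big)^{N_c}\ge1-e^{-d'q_cm(\varphi_c)},$$
and $m(\varphi)=\prod_{c\in J}m_c$. By induction, $m(\varphi)$ is at least the value of $\mu(\varphi)$ at density $d'$. Hence $m(\varphi)\ge c_0e^{-s/S}$, where $s=s(\varphi)$.

Write the expected number of visited elements as $m(\varphi)Q(\varphi)$. Each recursive call for conjunct $c$ succeeds with probability $m(\varphi_c)$, and at most one succeeds. So, once started, this conjunct makes $m_c/m(\varphi_c)$ calls on average, and visits $m_cQ(\varphi_c)$ elements on average. The last conjunct $c^\dagger$ is started with probability $m(\varphi)/m_{c^\dagger}$. Therefore $Q(\top)=1$ and
$$Q(\varphi)\le Q(\varphi_{c^\dagger})+\frac{1+\sum_{c\in J\setminus\{c^\dagger\}}Q(\varphi_c)}{m(\varphi)}.$$

Let $V(s)=c_0^{-1-\log_2s}e^{2s/S}$. This function is increasing, and both $1/m(\varphi)$ and $V(s/2)/m(\varphi)$ are at most $V(s)$. Every conjunct except the last has $s(\varphi_c)\le s/2$. Induction now gives $Q(\varphi)\le sV(s)$.

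For $s\le(S/10)\ln n$ we obtain $Q(\varphi)\le n^{1/5+o(1)}$ and $m(\varphi)\ge c_0n^{-1/10}$. Abort the procedure once it has visited $\sqrt n$ elements. By Markov's inequality, it still succeeds with probability at least $m(\varphi)/2$.

Run it $\lfloor n^{1/4}\rfloor$ times, keeping the marks, each time from an unvisited element of kind $c$. Only $O(n^{3/4})$ elements are visited, so the runs are independent. Fewer than two succeed with probability $\exp(-\Omega(n^{3/20}))$. There are at most $2^{ks}$ deterministic formulas with $s$ words, hence $n^{O(1)}$ formulas to consider. A union bound finishes the proof. ∎

*Proof of Theorem 2.* For part 2, apply Lemma 11 with $\nu/2$, then Lemma 6 and Proposition 9. Their constants stay bounded as $d$ tends to $d^*$.

For part 1, suppose an element of kind $c$ satisfies an $\mathcal{EL}^+$-formula $\xi$. Choose a witness for each occurrence of $\Diamond$, and collect the words of kinds along the chains of nested witnesses. They form a prefix-closed set of at most $|\xi|$ words. Let $\varphi$ be the corresponding deterministic formula. The kind of an element decides all its literals, so $p_c\wedge\varphi$ implies $\xi$ in every scene.

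Take a small $\nu'>0$, and define $d'<d$ by $\ln(d^*/d')=(1+\nu')\varepsilon$. By Lemma 10 at density $d'$, Lemma 12 applies with
$$S=\exp\big((1-\nu')\kappa/\sqrt{(1+\nu')\varepsilon}\big).$$
So whp every $\mathcal{EL}^+$-formula of size at most $(S/10)\ln n$ that holds at one element holds at two. For $\nu'$ and then $\varepsilon$ small enough, $S/10\ge e^{(1-\nu)\kappa/\sqrt\varepsilon}$. ∎

## 6 Conclusions

In sparse random scenes, the value of negation depends on the density. For $1<d<d^*$, both $\mathcal{EL}$ and $\mathcal{ALC}$ describe a positive fraction of the elements with formulas of logarithmic size. Near $d^*$, negation shortens typical descriptions by a factor $\exp((\kappa+o(1))/\sqrt\varepsilon)$. Above $d^*$, nothing can be described without it.

Mutually exclusive kinds are no real restriction for $\mathcal{EL}^+$ and $\mathcal{ALC}$. If the elements independently receive sets of attributes from a fixed nonconstant distribution over a finite vocabulary, each possible set can be treated as a kind, and both languages can define it. For $\mathcal{EL}$ the restriction matters. If an element may have all the attributes, then two such elements related to each other simulate every element. Such a pair occurs with probability bounded away from zero for every $d>0$.

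We have not treated that case, nor the critical density $d=d^*$. It would also be interesting to find the threshold for $\mathcal{EL}$ with inverse relations, which would measure what a speaker gains from the passive voice.
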